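# No Grouping Stays IID: The Communication Complexity of Non-Convex Group Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Group federated learning replaces slow global aggregations by fast aggregations inside groups whose data resemble the global data. We determine what this can guarantee for smooth non-convex losses. Gradient descent finds an $\varepsilon$-stationary point in $O(N)$ global rounds, where $N=\beta\Gamma/\varepsilon^2$, $\beta$ is the smoothness, and $\Gamma$ is the initial gap. We prove that, once $N$ exceeds the number of nodes $n$ by a polylogarithmic factor, **every algorithm needs $\widetilde\Omega(N)$ global rounds under every grouping** into groups of at most $n/2$ nodes, even a grouping chosen with full knowledge of the losses. The hard losses have polynomial dimension and nearly identical gradients. With $B$ successive groupings the threshold becomes $N\approx Bn$, and this threshold is sharp up to logarithmic factors. As consequences, no placement of data on a grid removes the diameter factor from decentralized optimization, and no fixed ordering of a finite sum allows the speedup of variance reduction.

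## 1. Introduction

*Group federated learning* lets nodes aggregate often within groups and rarely across groups. Lee et al. (2020) proposed choosing the groups to be both cheap to connect and close to the global data distribution. They derived this principle for convex losses and tested it on neural networks. Behind it lies a basic question: how many global aggregations can the best grouping save? For non-convex losses, an answer must meet two challenges.

- **Non-IID Challenge**: At any fixed model, the gradient of a random group of $m$ nodes is $\sqrt m$ times more accurate than that of one node. Good groupings therefore seem to be plentiful. However, the models visited during training depend on the grouping.
- **Limited Communication Challenge**: The known non-convex lower bounds fix the network first and then place complementary losses far apart. Mixing the nodes makes these instances easy. To limit the value of grouping, one must fix the losses first and defeat all groupings at once.

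We construct losses that do so. The loss landscape reads, from the model itself, which nodes contributed to each earlier step. From this record it learns the grouping, and it withholds the next descent direction from the group that made the last step. Our contributions are as follows.

- **Problem Formulation** (Section 3): We allow arbitrary randomized first-order algorithms, free communication within groups, and groupings chosen with full knowledge of the losses.
- **Convergence Analysis** (Section 4): We prove that $B$ groupings save at most a polylogarithmic factor over gradient descent when $N\ge Bn\cdot\mathrm{polylog}$.
- **Optimization Algorithm** (Section 5): We show that random groupings do save rounds when $N\ll Bn$.
- **Consequences** (Section 6): We obtain nearly tight bounds for the best placement of losses on a network and for the best fixed order of a finite sum.

## 2. Preliminaries and Related Work

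### 2.1 Basics of Group Federated Learning

Node $i\in[n]$ holds a loss $F_i:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1n\sum_iF_i$. A group $S$ has loss $F^S=\frac1{|S|}\sum_{i\in S}F_i$. Its *group-to-global divergence* at a model $w$ is $\|\nabla F^S(w)-\nabla F(w)\|$. The algorithm FedAvg-IC (Lee et al., 2020) selects groups by combining this divergence, measured at one model, with hop distances.

### 2.2 Related Work on the Non-IID Challenge

Wang et al. (2022) analyze hierarchical SGD under fixed and random groupings. Bellet et al. (2022) and Le Bars et al. (2023) design topologies whose neighborhoods resemble the global distribution. Non-convex problems need fewer rounds if the Hessians are assumed to be similar everywhere (Murata and Suzuki, 2021; Patel et al., 2022). For strongly convex problems, random allocation alone reduces the number of rounds: see Lee et al. (2015), who add a second random sample, and Shamir (2016), who treats least squares. We show that no allocation gives such a guarantee for non-convex losses at high accuracy.

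### 2.3 Related Work on the Communication Challenge

The closest lower bounds are those of Sun and Hong (2019), Lu and De Sa (2021), Yuan et al. (2022), and Patel et al. (2022). Like Arjevani and Shamir (2015) and Scaman et al. (2017) in the convex case, they split a chain function among machines chosen by the adversary. To our knowledge, no earlier bound shows that the *best* grouping, or a random one, is nearly as slow as the worst.

### 2.4 Related Techniques

That adaptive queries can identify and exhaust a sample is due to Hardt and Ullman (2014) and Steinke and Ullman (2015). Amir et al. (2021) exploit sample-dependent iterates to make gradient descent overfit. Our history-dependent directions resemble proofs of sequential work (Mahmoody et al., 2013). We also use exponential weights over switching experts (Freund and Schapire, 1997; Herbster and Warmuth, 1998), random Fourier features (Rahimi and Recht, 2007), the idea of shadowing (Bowen, 1975), and a hard function of Carmon et al. (2020).

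## 3. Group Federated Learning with the Best Grouping

A *grouping* is a family of at most $n$ groups covering $[n]$, in which each node shares a group with at most $n/2$ nodes, itself included. Groups may overlap. Every partition into parts of size at most $n/2$ is a grouping.

An *algorithm* runs for $R$ *global rounds*. In each round, every group starts with the entire transcript of the earlier rounds and adaptively queries the values and gradients of its own members' losses. Groups do not communicate during a round. The output is computed from the final transcript. Query points, messages, and shared randomness are unrestricted, and the total number of queries is at most $Q$.

Let $\mathcal G$ be a list of at most $2^{n^2}$ permitted groupings. A *$B$-schedule* assigns an entry of $\mathcal G$ to each round and changes the entry at most $B-1$ times. The algorithm is told the schedule. We ask for the smallest $R$ that any algorithm can achieve under any schedule.

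| Notation | Description |
|---|---|
| $N=\beta\Gamma/\varepsilon^2$ | Iteration complexity of gradient descent |
| $R$ | Number of global rounds |
| $B$ | Number of successive groupings |
| $Q$ | Total number of queries |
| $\Lambda$ | A polylogarithmic factor |

## 4. Theoretical Analysis

### 4.1 Assumption and Definitions

We assume that ① every $F_i$ is $\beta$-smooth and ② $F(0)-\inf F\le\Gamma$. A model $w$ is *$\varepsilon$-stationary* if $\|\nabla F(w)\|\le\varepsilon$. Throughout, $n,N\ge2$ and $\log$ has base two.

### 4.2 Convergence of Group Federated Learning

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Lambda=C\log^{14}(nNQ)$, and suppose that*
$$N\ge\Lambda B\log(2|\mathcal G|).$$
*For every algorithm with at most $Q$ queries and at most $N/\Lambda$ global rounds, there are losses in dimension $d\le(nNQ)^C$ that satisfy ①, ②, and*
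$$\|\nabla F_i(w)-\nabla F(w)\|\le\Lambda\varepsilon\quad\text{for all }i,w,\tag{1}$$
*such that, with probability at least $0.9$ over the algorithm's randomness, the output fails to be $\varepsilon$-stationary under every $B$-schedule simultaneously.*

*Proof.* See Appendix A. ∎

Because all schedules fail simultaneously, the schedule may be chosen adaptively or by someone who knows the losses. There are at most $n^n$ partitions, and gradient descent uses $O(N)$ rounds. This gives the following answer.

**Corollary 1.** *Let $\mathcal G$ contain all partitions into groups of size at most $n/2$, and let $Q$ be polynomial in $nN$ and large enough to run gradient descent. If $N\ge2\Lambda Bn\log n$, the minimax number of global rounds under the best $B$-schedule is $\widetilde\Theta(N)$.*

### 4.3 Theoretical Analysis for the Main Problem

**Remark 1 (Pointwise IIDness).** By Eq. (1), a random group of size $m$ has root-mean-square divergence at most $\Lambda\varepsilon/\sqrt m$ at every fixed model. This is far below $\varepsilon$ when $m\gg\Lambda^2$. A single group with divergence at most $\varepsilon/4$ *everywhere* could solve the problem in one round. Thus, a divergence measured at a fixed model does not certify that a grouping is useful.

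**Remark 2 (Regrouping).** To save more than a polylogarithmic factor, an algorithm needs $\widetilde\Omega(N/n)$ groupings. Each grouping is useful for only about $n$ gradient steps' worth of progress.

**Remark 3 (Scope).** Theorem 1 is a worst-case oracle bound, and its dimension grows polynomially with the query budget. It does not exclude gains on structured losses. We have not optimized the exponent in $\Lambda$.

## 5. Optimization Algorithm: Fresh Batches

We now show that the threshold $N\approx Bn$ cannot be lowered by a polynomial factor. The algorithm uses the recursive gradient estimator of Nguyen et al. (2017) and Fang et al. (2018), and it samples each node at most once per grouping.

Let $m\le n/2$ divide $n$, and suppose that
$$s=\Big\lfloor\min\big\{\sqrt m,\ n^{1/3}/2,\ \sqrt{Bn/(320N)}\big\}\Big\rfloor\ge1.$$
Run $e=\lceil80N/s\rceil$ epochs. Draw a new uniformly random partition into groups of size $m$ every $\lceil e/B\rceil$ epochs. An epoch starting at $w_0$ takes two rounds.

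1. Compute $v_0=\nabla F(w_0)$.
2. Choose a group with at least $s^2$ unused nodes. For $\tau=1,\dots,s$, set $w_\tau=w_{\tau-1}-v_{\tau-1}/(4\beta)$, draw a batch $A$ of $s$ unused members at random, and set $v_\tau=v_{\tau-1}+\nabla F^A(w_\tau)-\nabla F^A(w_{\tau-1})$.

Groups are used in a random order. The output is drawn uniformly from the iterates $w_0,\dots,w_{s-1}$ of all epochs.

**Theorem 2.** *Under ① and ②, this algorithm uses $2\lceil80N/s\rceil$ global rounds and returns an $\varepsilon$-stationary point with probability at least $0.9$.*

*Proof.* See Appendix B. ∎

## 6. Evaluation

We compare Theorem 1 with the standard upper bounds in two further settings.

**Networks.** Place the $n$ losses on the $n$ vertices of a connected graph. In each time step, every vertex makes queries and then exchanges arbitrary messages with its neighbors. Let $\rho$ be the smallest radius of a ball containing more than $n/2$ vertices.

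**Corollary 2.** *Suppose $N\ge2\Lambda n\log n$, with $nQ$ in place of $Q$ in $\Lambda$. For every algorithm with at most $Q$ queries, there are losses for which, with probability at least $0.9$, every placement requires $\Omega(\rho N/\Lambda)$ time steps.*

*Proof.* The balls of radius $h=\lfloor(\rho-1)/2\rfloor$ form a grouping. List one such grouping for each of the $n!$ placements. Given the past, the oracle answers received by a vertex in the next $h+1$ steps depend only on the losses in its ball. Hence one global round simulates $h+1\ge\rho/2$ steps, with at most $nQ$ queries in total. Apply Theorem 1 with $B=1$. ∎

The diameter is $O(\rho)$ on square grids and on all vertex-transitive graphs. On these networks, gradient descent with global aggregation is therefore nearly optimal even under the best placement.

**Fixed orders.** Suppose that $n$ is even and that an algorithm queries the losses cyclically in a fixed order. The order may come from one random shuffle or be optimized for the losses.

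**Corollary 3.** *Suppose $N\ge\Lambda(n+1)$, with $Q=\lceil nN\rceil$. Every such algorithm needs $\Omega(nN/\Lambda)$ queries in the worst case.*

*Proof.* Each half of a pass is a round of a grouping with two groups. There are at most $2^n$ such groupings. The union bound in Appendix A.5 also covers the $n!$ orders, so the algorithm may be told the order. ∎

Gradient descent attains $O(nN)$ queries, whereas independent sampling attains $O(n+\sqrt nN)$ (Fang et al., 2018). A fixed order thus loses the whole $\sqrt n$ gain, up to logarithmic factors.

## 7. Conclusion

For non-convex losses at high accuracy, the best fixed grouping is nearly as slow as no grouping. A larger saving requires regrouping at a rate proportional to progress. The exact number of rounds below the threshold $N\approx Bn$ remains open.

## A. Convergence of Group Federated Learning

### A.1 Proof Sketch

The proof has three steps.

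- **Step 1** (Hints): The model records a sequence of vectors. Each node holds a noisy hint for the next vector, and the noise identifies the nodes whose hints were used. A learner predicts the groupmates of those nodes and withholds their next hints.
- **Step 2** (Rounds): The hints depend sensitively on the entire record. We show that $R$ rounds produce only $O(R)$ pairs of consecutive successful steps, apart from the learner's regret.
- **Step 3** (Landscape): We store the record in a smooth loss with no easy stationary points. An inconsistency in the record is penalized in proportion to its age.

We write $\lesssim$ for inequality up to an absolute constant. The parameters are
$$W=\lceil C_0\log(nNQ)\rceil,\qquad\lambda=\frac{c_1}{W^2},\qquad\varepsilon_0=\frac{c_2\lambda^2}{W^2},$$
$$T=\Big\lceil\frac{C_1(Q+1)}\lambda\Big\rceil,\qquad L=TW,\qquad J=\Big\lfloor\frac{c_3N}{W^{13}}\Big\rfloor.$$
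The constants $c_1,c_2,c_3$ are small and $C_1$ is large. We then choose $C_0$ so that $2^W$ exceeds $L$ and a fixed polynomial in $n,T,Q$ specified in Lemma 1. The constant $C$ of Theorem 1 is chosen last; in particular, $J\ge1$. By adding idle rounds, we may assume $R=\lfloor N/\Lambda\rfloor$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, let $\chi(y)=\sigma(4-\|y\|)y$. A map is *regular* if its norm, the norm of its derivative, and the Lipschitz constant of its derivative are all $\lesssim1$.

### A.2 The Hints

A *label* is a vector $a_j\in\mathbb R_{\ge0}^n$ whose coordinate sum $|a_j|$ is at most $1$. Put $a_0=0$. For a *prefix* $a=(a_1,\dots,a_{j-1})$, define
$$M(a)=\sum_{\tau<j}|a_{\tau-1}|\,|a_\tau|.$$

**The learner.** Identify a grouping with the symmetric zero-one matrix $G$ that records which nodes share a group. An *expert* is a sequence $(G_1,\dots,G_T)$ in $\mathcal G$ with at most $B-1$ changes. There are at most $(|\mathcal G|T)^B$ experts. The gain of an expert at step $\tau$ is $a_{\tau-1}^\top G_\tau a_\tau\in[0,|a_{\tau-1}||a_\tau|]$.

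Given a prefix of length $j-1$, weight each expert by $\exp(\text{total gain}/8)$, and let $\hat G_j$ be the weighted mean of $G_j$. Set
$$h_{j,i}=(\hat G_ja_{j-1})_i-\tfrac34|a_{j-1}|,\qquad \alpha_{j,i}=\frac{\sigma(1-2Th_{j,i})}{\frac1n\sum_{i'}\sigma(1-2Th_{j,i'})}.$$
The entries of $\hat G_ja_{j-1}$ have mean at most $|a_{j-1}|/2$. By Markov's inequality, at least $n/3$ nodes have $h_{j,i}\le0$. Hence the weights $\alpha_{j,i}$ lie in $[0,3]$ and average to $1$.

For a schedule $G^{(1)},\dots,G^{(R)}$, put $G^{(R+1)}=G^{(R)}$ and define the potential
$$\Phi_r(a)=\min_{1\le r_1\le\dots\le r_{j-1}\le r}\ \sum_{\tau<j}\Big[\tfrac14|a_{\tau-1}||a_\tau|+a_{\tau-1}^\top\big(\hat G_\tau-G^{(r_\tau)}\big)a_\tau\Big].$$
It is nonincreasing in $r$. At step $\tau$, the total weight of the experts grows by a factor of at most $1+(e^{1/8}-1)a_{\tau-1}^\top\hat G_\tau a_\tau$. Every expert therefore gains at most $\frac98\sum_\tau a_{\tau-1}^\top\hat G_\tau a_\tau+8B\ln(|\mathcal G|T)$, which gives
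$$\Phi_r(a)\ge M(a)/8-8B\ln(|\mathcal G|T).\tag{2}$$

Derivatives of a weighted mean with exponential weights are weighted moments of derivatives of the gains. Thus the first two derivatives of $h_{j,i}$ and $\alpha_{j,i}$, and the Lipschitz constant of $\Phi_r$, are at most $\mathrm{poly}(n,T)$. Let $\eta=1/(2T^3(Q+1))$. Choose $\mu=1/\mathrm{poly}(n,T,Q)$ so that every $h_{j,i}$ and $\Phi_r$ changes by at most $\eta$ when the prefix moves by $2\mu$ in $\ell_\infty$.

**The shares.** Choose a smooth $\omega$, compactly supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\omega(x-k)^2=1$. For a *cell* $\nu\in\mu\mathbb Z^{n(j-1)}$, let $\omega_\nu(a)$ be the product of $\omega$ over the coordinates of $(a-\nu)/\mu$. Then $\sum_\nu\omega_\nu(a)^2=1$. The cell is *active* at $a$ if $\|a-\nu\|_\infty<\mu$.

Draw independent vectors $g_{j,\nu}$ and $g'_{j,\nu,i}$ from $\mathcal N(0,I_{d_0}/d_0)$, where $d_0$ is a sufficiently large polynomial in $nNQ$. Define the *tags*, *shares*, and *hints* by
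$$g_{j,\nu,i}=g_{j,\nu}+\frac{g'_{j,\nu,i}}{100},\qquad u_{j,i}(a)=\sum_\nu\omega_\nu(a)g_{j,\nu,i},$$
$$v_{j,i}(a)=\sigma\big(J+1-M(a)\big)\,\alpha_{j,i}(a)\,u_{j,i}(a).$$
Write $\bar v_j=\frac1n\sum_iv_{j,i}$.

**The labels.** Given a prefix $a$ and a vector $y$ with $\|y\|\le4$, put $\pi_0=1/200$ and $\pi_i=\langle y,u_{j,i}(a)\rangle$. With $\gamma=10^{-7}/n$ and indices in $\{0,\dots,n\}$, define
$$b_i=\prod_{i'\ne i}\sigma\Big(1+\frac{\pi_i-\pi_{i'}}\gamma\Big),\qquad \mathrm{lab}_j(a,y)=\frac{(b_1,\dots,b_n)}{b_0+\dots+b_n}.$$
A maximizer of $\pi$ has $b_i=1$, so the denominator is at least $1$. Two properties follow from the definition.

- **(L1)** If $\pi_i<\max\pi-\gamma$, then $b_i=0$, and deleting index $i$ does not change the label near $(a,y)$.
- **(L2)** If $|\mathrm{lab}_j(a,y)|<1$, then every $\pi_i$ is at most $1/100$.

A sequence $y_1,y_2,\dots$ *generates* the labels $a_j=\mathrm{lab}_j((a_1,\dots,a_{j-1}),y_j)$.

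Let $p=Ld_0$, and divide $z\in\mathbb R^p$ into slots $z[1],\dots,z[L]\in\mathbb R^{d_0}$. Let $A_j(z)$ be the prefix generated by the vectors $\chi(2^{1-(j-\tau)W}z[\tau W])$ for $\tau=1,\dots,j-1$. Finally, set $V_{j,i}=v_{j,i}\circ A_j$.

**Lemma 1.** *With probability at least $0.99$, the following hold.*

(a) *Every $V_{j,i}$ is regular.*

(b) *Always $\|\bar v_j(a)\|\le1.03$, and $\|\bar v_j(a)\|\ge0.97$ whenever $M(a)\le J$.*

(c) *For any $y_1,\dots,y_j$ of norm at most $2$, with hints evaluated at the prefixes they generate,*
$$\sum_{\tau\le j}\big(2\langle y_\tau,\bar v_\tau\rangle-\|y_\tau\|^2\big)\le0.57j+J+2.$$

*Proof.* Consider the fields $\sum_\nu\omega_\nu g_{j,\nu}$ and $\sum_\nu\omega_\nu g'_{j,\nu,i}$. At a fixed prefix, each has law $\mathcal N(0,I/d_0)$. Each partial derivative of order at most two is Gaussian with covariance $O(\mu^{-4})I/d_0$.

Only $\exp(\mathrm{poly}(n,T,Q))$ cells are ever active, so with high probability all their Gaussian vectors have norm at most $2$. At most $2^{nT}$ cells are active at a time. The fields and their first two derivatives are then $2^{nT}\mathrm{poly}(n,T,Q)$-Lipschitz. Apply the chi-square tail bound on a sufficiently fine net, which has $\exp(\mathrm{poly}(n,T,Q))$ points. For large $d_0$, all fields have norm in $[0.99,1.01]$ everywhere, and their first two derivatives are polynomially bounded. This proves (b).

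It also bounds the first two derivatives of $\mathrm{lab}_j$ and $v_{j,i}$ by some $\Pi=\mathrm{poly}(n,T,Q)$. With $z'=2^{-W}z$,
$$A_{j+1}(z)=\big(A_j(z'),\ \mathrm{lab}_j(A_j(z'),\chi(2z'[jW]))\big).$$
If the first two derivatives of $A_j$ are at most $1$, those of $A_{j+1}$ are $\lesssim\Pi2^{-W}$. Take $2^W$ larger than a suitable multiple of $\Pi^2$. By induction, these derivatives are all at most $1/\Pi$, and (a) follows.

For (c), the $\tau$-th term is at most $\|\bar v_\tau\|^2\le1.1$. By (L2), it is at most $0.02$ if $|a_\tau|<1$. It is nonpositive once the prefix has $M\ge J+1$. Let $j'\le j$ be the last step whose prefix has $M<J+1$. Since $x+x'\le1+xx'$ on $[0,1]^2$, we have $2\sum_{\tau\le j'}|a_\tau|\le j'+J+3$. The sum in (c) is thus at most $0.02j+0.55(j+J+3)$. ∎

### A.3 The Rounds

A *probe* $(j,z)$ at node $i$ returns $V_{j,i}(z)$ and its derivative. Consider $R+1$ rounds in which each group makes at most $(Q+1)T$ adaptive probes per round at its members.

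**Lemma 2.** *Fix a schedule. Except with probability $\mathrm{poly}(n,R,T,Q)\,e^{-\Omega(d_0/n^2)}$, every probe satisfies*
$$M(A_j(z))\le40R+72+64B\ln(|\mathcal G|T).$$

*Proof.* We simulate the probes while exposing tags as needed. A group sees all tags exposed in earlier rounds and those it exposes itself in the current round.

A probe computes $A_j(z)$ one label at a time, and so *visits* $j$ prefixes. Number the visits of group $S$ in round $r$ by $q=1,2,\dots$. Then $q\eta\le1/(2T)$. The $q$-th visit, to a prefix $a$ of length $\tau-1$, is handled as follows.

- If $\Phi_r(a)\le5r+q\eta$, the visit is *old*. Expose the tags of all nodes in the active cells.
- Otherwise it is *fresh*. In the active cells, expose only the tags of
$$S^*=\{i\in S:\ h_{\tau,i}(a)\le1/(2T)+q\eta\}.$$
If a next label is needed, compute it after deleting all indices outside $S^*\cup\{0\}$.

At the last visit, either the probed node's active tags are exposed or its weight $\alpha_{j,i}$ vanishes near $a$. The simulated answer, including its derivative, is therefore a function of exposed tags.

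*The potential stays small.* We claim that every prefix visited in round $r$ satisfies
$$\Phi_r(a)\le5r+4.\tag{3}$$
The empty prefix is old. Consider the last old visit of the probe so far, where $\Phi_r\le5r+1/2$. Extend its minimizing sequence by $r_\tau=r$. Each of the next two labels adds at most $5/4$. For every later step, both $a_{\tau-1}$ and $a_\tau$ come from fresh visits and are supported in $S$. Hence $a_{\tau-1}^\top G^{(r)}a_\tau=|a_{\tau-1}||a_\tau|$, and the step adds
$$\sum_ia_{\tau,i}\,h_{\tau,i}\le1/T.$$
There are at most $T$ such steps, which proves Eq. (3).

*At a fresh visit, the group has seen no active tag outside $S^*$.* Suppose that $a$ shares an active cell with a previously visited prefix $a'$. Then $\Phi_r$ and each $h_{\tau,i}$ differ by at most $\eta$ at the two prefixes. There are three cases.

- If $a'$ was visited in an earlier round, Eq. (3) and monotonicity in $r$ give $\Phi_r(a')\le5r-1$, contradicting freshness.
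- If $a'$ was an old visit of $S$ in this round, then $\Phi_r(a)\le5r+q\eta$, again a contradiction.
- If $a'$ was a fresh visit of $S$ in this round, the nodes exposed there belong to $S^*$, because the threshold has since risen by at least $\eta$.

*The simulation is correct.* At a fresh visit, take $i\notin S^*$ and an active cell $\nu$. The Gaussian vector
$$g_{\tau,\nu,i}-\frac1{|S^*|+10^{-4}}\sum_{i'\in S^*}g_{\tau,\nu,i'}$$
is uncorrelated with the exposed tags of that cell, and different cells are independent. Each exposure is chosen using only tags already seen. Conditional on the group's view, we therefore have
$$\pi_i=\frac{\sum_{i'\in S^*}\pi_{i'}}{|S^*|+10^{-4}}+\mathcal N(0,v),\qquad v\le17/d_0.$$
Let $\pi^*\ge1/200$ be the maximum of $\pi$ over $S^*\cup\{0\}$. The first term is at most $\pi^*-5\gamma$, and the second exceeds $\gamma$ with probability $e^{-\Omega(d_0/n^2)}$. Outside this event, (L1) shows that deleting $i$ changes neither the label nor its derivative.

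A union bound over all visits and nodes shows that the real and simulated executions agree. Combining Eqs. (2) and (3) with $r\le R+1$ finishes the proof. ∎

### A.4 The Landscape

**Lemma 3.** *There are $d_1=\mathrm{poly}(p)$, an absolute constant $r_0>0$, a regular map $\varphi$ from $\mathbb R^p$ to the unit sphere of $\mathbb R^{d_1}$, a regular gate $\vartheta:\mathbb R^{d_1}\to[0,1]$ supported in the ball of radius $2$, and a decoder $\zeta$ defined near $\operatorname{supp}\vartheta$, with the following properties. The first two derivatives of $\zeta$ are $\lesssim1$. If $\|z\|\le2^L+1$, then $\zeta(\varphi(z))=z$ and $\vartheta=1$ within distance $r_0$ of $\varphi(z)$.*

*Proof.* Let $\varphi(z)=k^{-1/2}(\cos\langle f_e,z\rangle,\sin\langle f_e,z\rangle)_{e\le k}$, with independent standard Gaussian frequencies $f_e$ and $k=\mathrm{poly}(p)$. The $m$-th derivative in a unit direction $v$ has squared norm $k^{-1}\sum_e\langle f_e,v\rangle^{2m}$. By Chebyshev's inequality for the moment tensors, with high probability this is within $0.1$ of its mean for all $v$ and all $m\le3$. Thus three derivatives are bounded and $\|D\varphi\,v\|\ge0.9$.

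Hoeffding's inequality and a net make $\langle\varphi(z),\varphi(z')\rangle$ uniformly close to $e^{-\|z-z'\|^2/2}$, within any fixed constant, on the ball of radius $2^L+5$. Together with Taylor's formula at short distances, this gives $\|\varphi(z)-\varphi(z')\|\gtrsim\min\{1,\|z-z'\|\}$ on that ball. Fix such frequencies.

Suppose $\|\xi-\varphi(z_0)\|<3r_0$ with $\|z_0\|\le2^L+4$. Every minimizer of $\|\xi-\varphi(z)\|^2$ over the ball lies within $O(r_0)$ of $z_0$. For small $r_0$, the objective is strongly convex there. Call the unique minimizer $\zeta(\xi)$. The implicit function theorem for $D\varphi(z)^\top(\varphi(z)-\xi)=0$ bounds its derivatives. Set
$$\vartheta(\xi)=\sigma\big(2-\|\xi-\varphi(\zeta(\xi))\|/r_0\big)\,\sigma\big(2^L+3-\|\zeta(\xi)\|\big),$$
and extend it by zero. ∎

We use the following form of the lower bound for randomized algorithms of Carmon et al. (2020).

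**Fact.** *For each $\delta\in(0,1)$ there is a random $O(1)$-smooth function $H$ in dimension $O(Q^2\log(2Q/\delta))$, with $|H|\lesssim Q$ and $\|\nabla H\|\lesssim\sqrt Q$, such that the following holds. For any algorithm making $Q+1$ adaptive value and gradient queries, with probability at least $1-\delta$ every query $x'$ satisfies $\|\nabla H(x')+x'/5\|>1/2$.*

Their hard function is $H(x')+\|x'\|^2/10$. We draw $H$ independently of the tags.

**The model.** Let $\psi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,1/4]$, and $t-1/8$ for $t\ge1/4$. The model is $w=(t,x_1,\dots,x_L,x')$, where $t\in\mathbb R$ is a clock and $x_l\in\mathbb R^{d_1}\times\mathbb R^{d_0}$. Put
$$\psi_l=\psi(t-l),\qquad s_l=\sqrt{1+\psi_l},\qquad X_l=(\xi_l,y_l)=x_l/s_l,\qquad X_0=(\varphi(0),0).$$
We will repeatedly use
$$\sum_{1\le l\le\min\{t,L\}}s_l^{-2}\lesssim\log L\le W.\tag{4}$$

Let $\iota_l$ insert a vector into slot $l$, with $\iota_0=0$. The valid records at level $l$ form the convex set $Z_l$, defined by $Z_0=\{0\}$ and $Z_{l+1}=\{2z+\iota_ly:z\in Z_l,\ \|y\|\le2\}$. Points of $Z_l$ have norm at most $2^l$. Define
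$$\begin{aligned}
e_l&=\chi(\xi_l)-\vartheta(\xi_{l-1})\,\varphi\big(2\zeta(\xi_{l-1})+\iota_{l-1}\chi(y_{l-1})\big),\\
o_l&=\vartheta(\xi_l)\,\chi\big(\operatorname{dist}^2(\zeta(\xi_l),Z_l)\big),\\
\kappa_l&=\psi(\|\xi_l\|^2-4)+\psi(\|y_l\|^2-4).
\end{aligned}$$
These measure a copying error, an invalid record, and an oversized block, respectively. The *defect* at level $l\ge1$ is $E_l=\|e_l\|^2+o_{l-1}+K\kappa_l$, where $K\ge1$ is a large absolute constant fixed before $c_1$. Put $E_0=0$.

**The losses.** Let $\sigma_j(t)=\sigma(4(t-jW)-2)$. Before rescaling, the losses are
$$F_i=P+\lambda U_i+\sigma(4t/L-1)H(x')+\|x'\|^2/10,$$
where
$$P=\sum_{l=1}^L(\psi_lE_l+K\kappa_l)+\psi(t-L),$$
$$U_i=-\frac t{100W}-\sum_{j=1}^T\sigma_j(t)\Big[2\vartheta(\xi_{jW})\big\langle\chi(y_{jW}),V_{j,i}(\zeta(\xi_{jW}))\big\rangle-\|\chi(y_{jW})\|^2-\tfrac34\Big].$$
Write $\bar U=\frac1n\sum_iU_i$. A step that follows its hint lowers the loss, and a step that ignores it raises the loss. The function $H$ prevents an algorithm from finding a stationary point by running the clock to its end.

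For the rest of this subsection, assume the conclusions of Lemma 1.

**Lemma 4 (Shadowing).** *Suppose $E_l\le\theta$ for all $l\le k$, where $\theta$ is below a small absolute constant. There are vectors $y_l^*$ of norm at most $2$ such that, with $z_1^*=0$, $z_{l+1}^*=2z_l^*+\iota_ly_l^*$, and $X_l^*=(\varphi(z_l^*),y_l^*)$,*
$$\max_{l\le k}\|X_l-X_l^*\|\lesssim\sqrt\theta,\qquad\sum_{l=1}^ks_l^2\|X_l-X_l^*\|^2\lesssim\sum_{l=1}^ks_l^2E_l.$$

*Proof.* Write $z_l=\zeta(\xi_l)$. Let $\hat z_l$ be its projection onto $Z_l$, and let $\hat y_l$ be the projection of $y_l$ onto the ball of radius $2$. Since $\kappa_l$ is small, $\chi$ acts as the identity on $\xi_l$ and $y_l$, and $\|y_l-\hat y_l\|\lesssim\sqrt{E_l}$.

We show by induction that $\vartheta(\xi_l)=1$ and $o_l=\|z_l-\hat z_l\|^2$. This holds at level $0$. If it holds at level $l-1$, then $\|z_{l-1}-\hat z_{l-1}\|\le\sqrt{E_l}$, and $\xi_l$ is within $\sqrt{E_l}$ of $\varphi(2z_{l-1}+\iota_{l-1}y_{l-1})$. Lemma 3 gives $\vartheta(\xi_l)=1$, $\|\xi_l-\varphi(z_l)\|\lesssim\sqrt{E_l}$, and
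$$\|z_l-2\hat z_{l-1}-\iota_{l-1}\hat y_{l-1}\|\lesssim\sqrt{E_{l-1}}+\sqrt{E_l}.\tag{5}$$
In particular, $\operatorname{dist}(z_l,Z_l)\le1$, which completes the induction.

Set $z_k^*=\hat z_k$ and $y_k^*=\hat y_k$. The slots of $z_k^*$ determine the earlier vectors $y_l^*$. Let $\delta_l=\|z_l-z_l^*\|$. By Eq. (5), $\delta_k\lesssim\sqrt{E_{k-1}}+\sqrt{E_k}$. Slot $l-1$ is orthogonal to $Z_{l-1}$, so Eq. (5) also gives, for $2\le l\le k$,
$$\max\big\{2\|\hat z_{l-1}-z_{l-1}^*\|,\ \|\hat y_{l-1}-y_{l-1}^*\|\big\}\le\delta_l+O\big(\sqrt{E_{l-1}}+\sqrt{E_l}\big).$$
Hence $\delta_{l-1}\le\delta_l/2+O(\sqrt{E_{l-1}}+\sqrt{E_l})$, and
$$\|X_l-X_l^*\|\lesssim\sum_{l'=l-1}^k2^{l-l'}\sqrt{E_{l'}}.$$
The first claim follows. The second follows from Young's convolution inequality and $s_l\le s_{l'}\sqrt{1+|l-l'|}$. ∎

**Lemma 5.** *Each $F_i$ is $O(W)$-smooth, $\|\nabla F_i-\nabla F\|\lesssim1$, and $F(0)-\inf F\lesssim J$.*

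*Proof.* *Smoothness.* Differentiate along a line with velocity $(\dot t,\dot x_1,\dots,\dot x_L)$, and put
$$\varrho_l=\|\dot x_l\|^2+\dot t^{\,2}\,\mathbf 1[t\ge l]/s_l^2,\qquad\varrho_0=0.$$
The derivatives $s_l'$ and $s_l''$ vanish for $t<l$ and are $O(s_l^{-1})$ and $O(s_l^{-3})$ otherwise. Where $\|\xi_l\|\le4$, both $\|\dot\xi_l\|^2$ and $\|\ddot\xi_l\|$ are therefore $\lesssim\varrho_l/s_l^2$. The same holds for $y_l$. Also,
$$\psi_l\le s_l^2\le s_{l-1}^2,\qquad|\dot\psi_l|\le s_l\sqrt{\varrho_l},\qquad|\ddot\psi_l|\lesssim\varrho_l.$$
The function $\|e_l\|^2+o_{l-1}$ is regular and is locally independent of any argument of norm above $4$. Its product with $\psi_l$ thus has second derivative $O(\varrho_{l-1}+\varrho_l)$ almost everywhere. Likewise, the $j$-th summand of $U_i$ has second derivative $O(\varrho_{jW})$.

Next, $s_l^2\kappa_l$ equals $\|x_l\|^2-\frac{33}4s_l^2$ plus $s_l^2$ times a sum of two compactly supported regular functions, one of $\xi_l$ and one of $y_l$. Its second derivative is $O(\varrho_l)$. Summing over $l$ and using Eq. (4) gives $O(W)$. The remaining terms are $O(1)$-smooth because $L\ge Q$.

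The first-derivative bounds and Eq. (4) also give $\|\nabla U_i\|\lesssim W$. Since $F_i-F=\lambda(U_i-\bar U)$, the second claim follows.

*The gap.* We have $F(0)=0$, and $F\ge-1$ when $t\le1$. Let $t>1$, and fix a small absolute constant $\theta$. Let $k$ be the largest integer at most $\min\{t-1,L\}$ such that $E_l\le\theta$ for all $l\le k$. Either $k>t-2$, or $k=L$, or $E_{k+1}>\theta$. In each case,
$$P\ge\theta(t-k-2).$$
Apply Lemma 4. For small $\theta$, replacing $X_{jW}$ by $X_{jW}^*$ changes each averaged bracket with $jW\le k$ by at most $0.01$. The prefix $A_j(z_{jW}^*)$ is the one generated by $y_W^*,\dots,y_{(j-1)W}^*$. By Lemma 1(c), these brackets sum to at most $-0.17\lfloor k/W\rfloor+J+2$. At most $t-k+1$ other summands are nonzero, and each is $O(1)$. Since $\lambda$ is small compared with $\theta$,
$$P+\lambda\bar U\ge\frac{\lambda t}{10W}-O(J).$$
The term containing $H$ vanishes unless $t>L/4$. In that case $\lambda t/(10W)\ge\lambda T/40\ge\sup|H|$, by the choice of $C_1$. ∎

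**Lemma 6.** *If $\|\nabla F(w)\|\le\varepsilon_0$, then either $\|\nabla H(x')+x'/5\|\le1/2$, or some $j$ satisfies $\vartheta(\xi_{jW})=1$ and $M(A_j(\zeta(\xi_{jW})))>J$.*

*Proof.* Suppose that neither conclusion holds. The gradient in $x'$ forces $t<L/2$. We show that advancing the clock decreases $F$ too quickly for $w$ to be $\varepsilon_0$-stationary.

*(i) The blocks are bounded.* If $\|\xi_l\|>3$ or $\|y_l\|>3$, the term $Ks_l^2\kappa_l$ has gradient of norm at least $6Ks_l$ in $x_l$. All other terms contribute $O(s_l)$, with a constant independent of $K$. For large $K$ this is impossible. Hence $\chi$ acts as the identity on every $\xi_l$ and $y_l$.

*(ii) The defects are small.* From now on, use the coordinates $(t,X,x')$. By Eq. (4), increasing $t$ at fixed $X$ moves $w$ at speed $O(\sqrt W)$. Therefore
$$|\partial_tF|\lesssim\varepsilon_0\sqrt W,\qquad\sum_ls_l^{-2}\|\nabla_{X_l}F\|^2\le\varepsilon_0^2.\tag{6}$$
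On the other hand,
$$\partial_tF=\sum_l\psi'(t-l)E_l+\lambda\,\partial_t\bar U+O(Q/L).\tag{7}$$
At most one $\sigma_j'$ is nonzero, so $|\partial_t\bar U|\lesssim1$. Let $k=\max\{0,\lfloor t-1/4\rfloor\}$. Then $\psi'(t-l)=1$ and $\psi_l\ge s_l^2/9$ for $1\le l\le k$, while $\psi_l$ vanishes near $t$ for $l\ge k+2$. Eqs. (6) and (7) give $E_l\lesssim\lambda$ for $l\le k$, so Lemma 4 applies.

*(iii) Level $k+1$ is negligible.* The terms of $F$ that depend on $X_{k+1}$ are $\psi_{k+1}\|e_{k+1}\|^2+Ks_{k+1}^2\kappa_{k+1}$. This function of $X_{k+1}$ is convex on the region from (i) and vanishes at a point of that region. Its gradient is $O(\varepsilon_0)$ by Eq. (6), so its value is $O(\varepsilon_0)$. Since $\psi'\lesssim\sqrt\psi$, $\psi_{k+1}\le1/8$, and $e_{k+1}$ is bounded,
$$\psi_{k+1}\|e_{k+1}\|+\psi'(t-k-1)\big(\|e_{k+1}\|^2+K\kappa_{k+1}\big)\lesssim\sqrt{\varepsilon_0}.\tag{8}$$

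*(iv) The defects are of second order.* Define
$$\mathcal E=\sum_{l=1}^k(\psi_lE_l+K\kappa_l)+\psi_{k+1}o_k.$$
The only other terms of $F$ that depend on $X_1,\dots,X_k$ are $\psi_{k+1}\|e_{k+1}\|^2$ and $\lambda\bar U$. By Eqs. (4), (6), and (8),
$$\Big(\sum_{l=1}^ks_l^{-2}\|\nabla_{X_l}\mathcal E\|^2\Big)^{1/2}\lesssim\sqrt{\varepsilon_0}+\lambda\sqrt W\lesssim\lambda\sqrt W.\tag{9}$$
Take $X^*$ from Lemma 4, and write $\Delta_l=\|X_l-X_l^*\|$, with $\Delta_0=0$. We differentiate each part of $\mathcal E$ at $X$ in the direction $X-X^*$.

- The map $e_l$ is regular and vanishes at $X^*$. The derivative of $\|e_l\|^2$ is therefore $2\|e_l\|^2+O(\sqrt\lambda)(\Delta_{l-1}^2+\Delta_l^2)$.
- The derivative of $o_l$ is $2\langle z_l-\hat z_l,\ z_l-z_l^*+O(\Delta_l^2)\rangle$. Since $Z_l$ is convex and contains $z_l^*$, this is at least $2o_l-O(\sqrt\lambda)\Delta_l^2$.
- The function $\kappa_l$ is convex and vanishes at $X^*$, so its derivative is at least $\kappa_l$.

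Lemma 4 gives $\sum_ls_l^2\Delta_l^2\lesssim\mathcal E$. Hence $\langle\nabla\mathcal E,X-X^*\rangle\ge(1-O(\sqrt\lambda))\mathcal E\ge\mathcal E/2$. The Cauchy–Schwarz inequality and Eq. (9) now yield $\mathcal E\lesssim\lambda^2W$. Using $o_k\lesssim\Delta_k^2\lesssim\mathcal E$ and Eq. (8), we obtain
$$\sum_l\psi'(t-l)E_l\lesssim\lambda^2W+\sqrt{\varepsilon_0}.\tag{10}$$

*(v) The hints advance the clock.* If every $\sigma_j'(t)$ is zero, then $\partial_t\bar U=-1/(100W)$. Otherwise $k=jW$ for some $j$, with $t-k\in[1/2,3/4]$ and $\psi_{k+1}=0$. We have $\vartheta(\xi_k)=1$, so our supposition gives $M(A_j(z_k))\le J$. By Lemma 1(b), $v=\bar v_j(A_j(z_k))$ has norm in $[0.97,1.03]$.

The averaged bracket of step $j$ equals $\|v\|^2-\frac34-\|y_k-v\|^2$, which is at least $-\|y_k-v\|^2$. Up to an additive constant, $F$ depends on $y_k$ through
$$\lambda\sigma_j\|y_k-v\|^2+Ks_k^2\,\psi(\|y_k\|^2-4).$$
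This function is convex and vanishes at $v$. As in (iii), it follows that $\lambda\sigma_j\|y_k-v\|^2\lesssim\varepsilon_0$. Moreover, $\sigma_j'\lesssim\sqrt{\sigma_j}$, because $\sigma_j$ is nonnegative with bounded second derivative. In both cases,
$$\lambda\,\partial_t\bar U\le-\frac\lambda{100W}+O(\sqrt{\varepsilon_0}).$$

Substituting this bound and Eq. (10) into Eq. (7) gives
$$\partial_tF\le-\frac\lambda W\Big(\frac1{100}-O\big(c_1+\sqrt{c_2}+1/C_1\big)\Big)\le-\frac\lambda{200W}.$$
This contradicts Eq. (6). ∎

### A.5 Proof of Theorem 1

A value and gradient query to $F_i$ can be answered from one query to $H$ and at most $T$ probes at node $i$. Treat the output as one more query, made in round $R+1$. The hypothesis on $N$ gives
$$40R+72+64B\ln(|\mathcal G|T)\lesssim WN/\Lambda,$$
so the left side is at most $J$ when $C$ is large.

There are at most $2^{n^2N}$ schedules. Choose $d_0$ and $\log(1/\delta)$ to be sufficiently large polynomials in $nNQ$. By a union bound, the conclusions of Lemma 2 and of the Fact hold for all schedules with probability at least $0.98$. The same union bound covers all values of $n^2$ further input bits to the algorithm, such as the order in Corollary 3.

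Together with Lemma 1, all required events hold with probability at least $0.97$. We can therefore fix $H$ and tags satisfying Lemma 1 so that the other events have probability at least $0.9$ over the algorithm's randomness. On these events, Lemma 6 gives $\|\nabla F\|>\varepsilon_0$ at the output under every schedule. The dimension is polynomial in $nNQ$.

It remains to rescale. Let $\beta_0=O(W)$ be the smoothness bound of Lemma 5, put $b=\varepsilon\beta_0/(\beta\varepsilon_0)$, and replace $F_i(w)$ by $(\beta b^2/\beta_0)F_i(w/b)$. The new losses are $\beta$-smooth, and all gradients are multiplied by $\varepsilon/\varepsilon_0$. The stationarity threshold becomes $\varepsilon$, and the left side of Eq. (1) is $O(W^6\varepsilon)\le\Lambda\varepsilon$. The initial gap is
$$O\Big(\frac{\varepsilon^2\beta_0J}{\beta\varepsilon_0^2}\Big)=O\Big(\frac{\varepsilon^2W^{13}J}\beta\Big),$$
which is at most $\Gamma$ for small $c_3$. ∎

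## B. Proof of Theorem 2

Each partition uses $u\le s^2\lceil e/B\rceil\le80sN/B+2s^2\le n/(2s)$ nodes. Its groups have room for $(n/m)\lfloor m/s^2\rfloor\ge n/(2s^2)\ge\lceil e/B\rceil$ epochs, so the algorithm is well defined.

Conditional on all earlier batches, the next batch is uniform among the unused nodes. Let $d_\tau=w_\tau-w_{\tau-1}$. Each vector $\nabla F_i(w_\tau)-\nabla F_i(w_{\tau-1})$ has norm at most $\beta\|d_\tau\|$. As an estimate of the global mean of these vectors, the batch mean has conditional variance at most $\beta^2\|d_\tau\|^2/s$ and bias at most $2(u/n)\beta\|d_\tau\|\le\beta\|d_\tau\|/s$.

The centered errors are martingale differences. Applying the Cauchy–Schwarz inequality to the biases, we obtain within each epoch
$$\mathbb E\|v_\tau-\nabla F(w_\tau)\|^2\le\frac{4\beta^2}s\sum_{\tau'=1}^s\mathbb E\|d_{\tau'}\|^2=\frac1{4s}\sum_{\tau'=0}^{s-1}\mathbb E\|v_{\tau'}\|^2.$$
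Smoothness gives
$$F(w_{\tau+1})\le F(w_\tau)-\frac1{8\beta}\Big(\|\nabla F(w_\tau)\|^2+\tfrac34\|v_\tau\|^2-\|v_\tau-\nabla F(w_\tau)\|^2\Big).$$
Summing over all epochs yields $\sum\mathbb E\|\nabla F(w_\tau)\|^2\le8\beta\Gamma$. There are at least $80N$ iterates, so the output satisfies $\mathbb E\|\nabla F\|^2\le\varepsilon^2/10$. Markov's inequality completes the proof. ∎
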